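\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ave}{Ave}

\begin{document}
\title{\bf Regression adjustment changes the minimax rate for total effects under heterogeneous peer influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In randomized experiments, with or without interference, reducing the residual variance by a constant factor usually improves precision by a constant factor. We show that under peer influence it can change the rate of convergence. We study the effect of treating everyone, in a linear-in-means model where each unit has its own unknown intercept, direct effect and peer coefficient. For networks of $n$ units and degree $d$, with lagged influence or with reference groups, we determine the minimax exponent. The error is $(d/\sqrt n)^{\kappa}$, where $\kappa=\log(1/\rho)/\log(\max\{s,1\}/\rho)$, $\rho$ bounds the peer coefficients, and $s$ is the noise-to-signal ratio left after adjustment. There is a sharp threshold at $s=1$. The rate is attained by multiplying regression residuals and normalized auxiliary variables along network paths, whereas estimators linear in the outcomes attain no polynomial rate in the worst case. All results are design-based.
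\end{abstract}

\section{Introduction}

An experiment is often run to decide whether a treatment should be given to everyone. When units respond to the outcomes of their peers, the effect of that decision accumulates along paths of every length in the network. A Bernoulli experiment almost never treats a large neighborhood completely, so this total effect cannot be estimated without restricting interference.

Two restrictions are widely used. The linear-in-means model (Manski, 1993; Bramoull\'e et al., 2009) gives a formula for the total effect, but makes all units respond alike. Approximate neighborhood interference (ANI; Leung, 2022a) permits arbitrary heterogeneity, but mainly supports local exposure contrasts. We work between the two. We keep the linear-in-means form and let all of its coefficients vary freely across units.

Lu, Wang and Zhang (2024) developed regression adjustment under ANI. They adjust for auxiliary variables suggested by the linear-in-means model, such as the treated proportion of peers, and normalize them so that adjustment never increases the asymptotic variance. As in Lin (2013), the gain is a constant factor. Their work raises the question of how much adjustment can achieve for the total effect in the model that motivates these variables.

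In this paper, we show that it can gain a power of the sample size. In the simplest case, let $\sigma^2$ be the mean squared regression residual, $b_0$ the direct effect, $p$ the treatment probability, and $\rho<1$ a bound on the peer coefficients. For $n$ units with $d$ peers each, the best error that can be guaranteed is
\[
\Big(\frac d{\sqrt n}\Big)^{\kappa(s)},\qquad
\kappa(s)=\frac{\log(1/\rho)}{\log(\max\{s,1\}/\rho)},\qquad
s^2=\frac{\sigma^2}{b_0^2\,p(1-p)},
\]
up to factors that do not affect the exponent. For example, let $\rho=1/2$. Covariates that lower $s$ from $8$ to $2$ raise the exponent from $1/4$ to $1/2$. The exponent reaches $1$ exactly when a unit's own treatment explains at least half of the outcome variation left by the covariates. The argument has three parts.

First, we normalize the treated proportion of peers so that its product with a unit's residual estimates that unit's peer coefficient with negligible bias. The normalization removes the unknown direct effects of the peers.

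Second, we multiply these very noisy estimates along paths. Each additional step multiplies the variance by $s^2$, whereas a linear estimator can pay a factor $d$. This is how the residual variance enters the exponent.

Finally, we prove a matching lower bound for all estimators, by hiding the sign of a long chain of peer effects.

Throughout, the network and potential outcomes are fixed and only the assignment is random. The upper bound covers lagged influence on general networks with weak ties, and simultaneous influence through reference groups. The lower bound is for the worst case over these networks. Section~\ref{sec:frame} gives the framework and reviews earlier work. Section~\ref{sec:path} presents the estimator and its rate. Section~\ref{sec:lower} establishes optimality, and Section~\ref{sec:conc} concludes. Proofs are in the Supplementary Material.

\section{Framework, notations and literature review}\label{sec:frame}

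\subsection{Framework}

The treatments $D_1,\ldots,D_n$ are independent Bernoulli$(p)$ variables, with $p\in(0,1)$ fixed. Write $\nu=p(1-p)$ and $w_i=(D_i-p)/\nu$. Unit $i$ has a known set $\cP_i\not\ni i$ of $n_i$ peers, and links may be directed. Let $O_{ij}=1/n_i$ if $j\in\cP_i$, and $O_{ij}=0$ otherwise. For $\bs z\in\{0,1\}^n$, the potential outcomes solve
\begin{equation}\label{eq:model}
Y_i(\bs z)=\alpha_i+b_iz_i+\beta_i\sum_{j}O_{ij}Y_j(\bs z).
\end{equation}
The $3n$ coefficients are fixed and unknown, and we observe $Y_i=Y_i(\bs D)$ once. With $\bs B=\operatorname{diag}(\beta_i)$ and $\bs b=(b_i)$, the total effect is
\[
\tau=\frac1n\sum_i\{Y_i(\bs 1)-Y_i(\bs 0)\}=\sum_{k\ge0}\tau_k,\qquad \tau_k=n^{-1}\bs 1^\top(\bs B\bs O)^k\bs b .
\]

\begin{assumption}[Weak ties]\label{a:net}
There are constants $\phi\in(0,1]$, $c\in\mathbb N$ and $\delta_0>0$, and integers $d\in[n^{\delta_0},n^{1/2}]$ and $m=\phi d$, such that:
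(i) every $n_i$ is zero or lies in $[m,d]$, and all powers of $\bs O$ have column sums at most $1/\phi$;
(ii) each unit with peers has a known set $\cW_i\subseteq\cP_i$ of $m$ weak ties;
(iii) for each $h$, and each $j$ apart from at most one exception $j=h^*$, at most $c$ peers of $h$ have $j$ as a weak tie.
\end{assumption}

Part (i) rules out dominant units. Part (iii) says that different peers of a unit have mostly different weak ties. The remaining ties may be highly clustered. We read $\{h^*\}$ as empty when there is no exception, and $\cW_i$ as empty when $n_i=0$. The overlap after one further step is measured by
\[
\omega=\frac mc\max_{h',j}\sum_{h,i}O_{h'h}O_{hi}\,\bs 1(j\in\cW_i\setminus\{h^*\})\le1 .
\]

\begin{assumption}[Structure]\label{a:str}
One of the following holds.

\textnormal{(L)} The units are divided into layers $0,1,2,\ldots$, and the peers of a unit in layer $t$ lie in layer $t-1$.

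\textnormal{(G)} The units are divided into groups of size $d$, and each nonempty $\cP_i$ is a group. Assumption~\ref{a:net} holds with $\phi=1$ and no exceptions, and $\omega\le n^{-\delta_0}$.
\end{assumption}

\begin{example}[Lagged influence]
A fixed undirected network of $n_0$ people is followed over several periods, with fresh treatments each period. Outcomes respond to the neighbors' previous outcomes, as in network autoregression (Zhu et al., 2017), with coefficients that vary over people and periods. Taking person-periods as units gives \textnormal{(L)}, and $h^*$ is the same person two periods earlier.

Suppose the network is any graph of maximum degree $O(m)$ together with independent random ties of probability $2m/n_0$, where $m\asymp n_0^{\gamma}$ and $0<\gamma<1/2$. If the number of periods is at most polynomial in $n_0$, binomial tail bounds give Assumption~\ref{a:net} with probability tending to one.
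\end{example}

\begin{example}[Reference groups]
Each unit belongs to one group and responds to the mean outcome of another. This is \textnormal{(G)} when at most $c$ members of a group share a reference group, no group is followed by more than $d$ units, and $\omega\le n^{-\delta_0}$. Feedback cycles are allowed, so \eqref{eq:model} is a simultaneous equilibrium.
\end{example}

Let $g_i(z)$ be a prediction of $Y_i$ when $D_i=z$, formed from covariates and the network. It need not come from a correct model. We treat it as prespecified until Section~\ref{sec:fit}. The residual is $e_i=Y_i-g_i(D_i)$.

\begin{assumption}[Outcomes]\label{a:out}
There are constants $\rho\in(0,1)$, $b_0\in(0,1/2]$ and $\sigma>0$ such that:
(i) $|\beta_i|\le\rho$, $0\le b_i\le1/2$, and $|Y_i(\bs z)|,|g_i(z)|\le\log n$;
(ii) $\bar b_i:=m^{-1}\sum_{j\in\cW_i}b_j\ge b_0$ whenever $n_i>0$;
(iii) $\sum_iO_{hi}\E e_i^2\le\sigma^2$ for every $h$.
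\end{assumption}

The bound $1/2$ only fixes the scale of the outcomes. Part (ii) makes the treatments of weak ties relevant instruments. Part (iii) measures the quality of the adjustment, and allows arbitrary homophily in the residuals. The scale-free noise-to-signal ratio $s$ is defined by
\begin{equation}\label{eq:s}
s^2=\frac{c\,\sigma^2}{\phi^2b_0^2\,\nu}.
\end{equation}

\subsection{Total effect estimation under network interference}

Rates for total effects have been studied under spatial decay (Leung, 2022b) and under neighborhood interference (Kandiros et al., 2026). Li and Wager (2022) estimate indirect effects on random graphs when outcomes depend on neighbors' treatments rather than their outcomes. Hayes and Levin (2024) show that growing degrees make even a common peer coefficient hard to estimate.

For heterogeneous responses to outcomes, Masten (2018) studies identification from independent replications of a simultaneous system. Menzel (2025) recovers weighted averages of unit-level responses from a single experiment. Such averages do not determine $\tau$, because $\tau_k$ depends on how the $\beta_i$ are arranged along paths.

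\subsection{Regression adjustment with interference}

Gao and Ding (2023), Lu et al. (2024), Fan et al. (2025), Yu et al. (2026) and Zhang et al. (2026) study adjustment under interference and its effect on the asymptotic variance. Rates can improve when a leading error term is removed altogether, as with a known mean baseline (Yu et al., 2022) or eigenvector balancing on low-rank graphs (Li and Wager, 2022). In our setting the residual variance stays bounded away from zero, and its value determines the exponent. We are not aware of an earlier result of this kind for regression adjustment.

Several of our tools have precedents. Path statistics resemble higher-order influence functions (Robins et al., 2008) and the self-avoiding walks of Hopkins and Steurer (2017). Hu and Wager (2023) balance geometric bias against geometric variance in off-policy evaluation. The threshold is analogous to that of Kesten and Stigum (1966). The lower bound uses information percolation (Abbe and Boix-Adser\`a, 2020; Polyanskiy and Wu, 2020).

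\section{Regression adjustment along paths}\label{sec:path}

\subsection{A normalizing function for the treated proportion of peers}

In case (L), $\E(n_ie_iw_j)=\beta_ib_j$ for $j\in\cP_i$. The centered treated proportion of peers therefore reveals $\beta_i$ only up to an unknown average direct effect. Following the idea of Lu et al. (2024) of normalizing auxiliary variables unit by unit, we remove this factor with the familiar geometric series for a reciprocal. Let $R=\lceil\log^2n\rceil$. For a set $S$ of at least $R$ units, define
\[
\Phi(S)=\Ave\sum_{r=1}^Rw_{j_r}\prod_{t<r}w_{j_t}(D_{j_t}-Y_{j_t}),
\]
where $\Ave$ averages over ordered tuples $(j_1,\ldots,j_R)$ of distinct elements of $S$. The term $r=1$ is the centered treated proportion of $S$ divided by $\nu$.

\begin{proposition}\label{p:norm}
In case \textnormal{(L)}, for $S\subseteq\cP_i$ and any $g_i$,
\[
\E\{n_ie_i\Phi(S)\mid D_j,\ j\notin S\}=\beta_i\Big\{1-\Ave\prod_{t=1}^R(1-b_{j_t})\Big\}.
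\]
\end{proposition}

The right side does not involve $g_i$, so the adjustment affects only the variance.

\subsection{The path estimator and its rate}

A walk $(i_0,\ldots,i_k)$ has $i_{l+1}\in\cP_{i_l}$. Call it admissible if $\{i_0\},\cP_{i_0},\ldots,\cP_{i_k}$ are pairwise disjoint, which is automatic in case (L). For $l<k$, put
\[
V_l=\cW_{i_l}\setminus\{i_{l-1}^*\},\qquad S_l=V_l\setminus\{i_{l+1}\},
\]
with $V_0=\cW_{i_0}$. In case (G), also remove from $S_l$ the at most $ck$ units whose peer set is one of $\cP_{i_0},\ldots,\cP_{i_{k-1}}$. Define
\[
\hat\tau_k=\frac1n\sum_{\text{admissible walks}}\Big\{\prod_{l<k}O_{i_li_{l+1}}\,n_{i_l}e_{i_l}\Phi(S_l)\Big\}w_{i_k}Y_{i_k},\qquad
\hat\tau=\sum_{k=0}^K\hat\tau_k .
\]
To choose $K$, let $\lambda=s$ if $\omega\le n^{-\delta_0}$, and $\lambda=(s^2+\rho^2)^{1/2}$ otherwise. Put
\[
\Lambda=\max\{\lambda,1\},\qquad K=\big\lceil\log(\sqrt n/d)/\log(\Lambda/\rho)\big\rceil .
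\]

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:net}--\ref{a:out}, for all large $n$,
\[
\{\E(\hat\tau-\tau)^2\}^{1/2}\le(\log n)^C\times
\begin{cases}(d/\sqrt n)^{\kappa(\lambda)}&\text{in case \textnormal{(L)}},\\
(d/\sqrt n)^{\kappa(s)}+1/d&\text{in case \textnormal{(G)}}.\end{cases}
\]
The constant $C$ and the required size of $n$ depend only on $p$ and the constants in the assumptions.
\end{theorem}

The term $1/d$ is dominated when $d\ge n^{1/4}$. For intuition, take $\phi=1$. The estimate $n_ie_i\Phi(S)$ has variance of about $d\sigma^2/(b_0^2\nu)$. Averaging over the $d$ possible next units of a walk divides this by at least $d/c$, which leaves $s^2$. The standard deviation of $\hat\tau_k$ thus grows like $s^k$, while $\tau_k$ decays like $\rho^k$.

\subsection{Estimated regression coefficients}\label{sec:fit}

The regression may be fitted on the experiment itself, without sample splitting. Let $g_i(z)=\bs G_i(z)^\top\bs\theta$, where the auxiliary vectors $\bs G_i(z)$ are uniformly bounded and have fixed dimension $Q$.

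\begin{corollary}\label{c:fit}
Suppose Assumptions~\ref{a:net}--\ref{a:out} hold at a nonrandom $\bs\theta_n$, and $\|\hat{\bs\theta}-\bs\theta_n\|=o_{\mathbb P}(1/\log n)$. Then the estimator computed with $\hat{\bs\theta}$ attains the rate of Theorem~\ref{t:upper} in probability.
\end{corollary}

Ordinary least squares qualifies when $n^{-1}\sum_i\E\{\bs G_i(D_i)\bs G_i(D_i)^\top\}$ has eigenvalues bounded away from zero.

\section{Optimality and the threshold for adjustment}\label{sec:lower}

Fix $p,\rho,b_0,\sigma$ and $c$, and take $\phi=1$ and $g_i(z)=b_0(z-p)$. A known baseline prediction would merely shift the outcomes. For a given network, let $\mathcal R_n$ be the infimum over all estimators of the largest root mean squared error over populations satisfying \eqref{eq:model} and Assumption~\ref{a:out}. Call a network sequence \emph{regular} if it satisfies Assumption~\ref{a:net} and both (L) and (G), for some $\delta_0>0$.

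\begin{theorem}\label{t:lower}
(i) For every $\epsilon>0$, there is a regular sequence on which $\mathcal R_n\ge(d/\sqrt n)^{\kappa(s)+\epsilon}$ for large $n$.

(ii) For every $\delta\in(0,1/2)$, there is a regular sequence with $d=n^{\delta+o(1)}$, depending only on $\delta$ and $c$, with the following property. If $s\le1$, then $\mathcal R_n=(d/\sqrt n)^{1+o(1)}$. If $s>1$, then $\mathcal R_n\ge(d/\sqrt n)^{\kappa'}$ for some $\kappa'<1$ and all large $n$.

(iii) If the $\beta_i$ are restricted to $[0,\rho]$, part (i) holds with $\rho/2$ in place of $\rho$ in the definition of $\kappa$.
\end{theorem}

Part (i) and Theorem~\ref{t:upper} show that $\kappa(s)$ is the exact minimax exponent over the networks with $\phi=1$ and polynomially small $\omega$ that satisfy (L), or satisfy (G) with $d\ge n^{1/4}$. Part (ii) shows that the threshold is sharp at every polynomial degree below $\sqrt n$. On one and the same network, covariates that bring $s$ down to one improve the best attainable error by a power of $n$. Part (iii) shows that the threshold does not depend on allowing negative peer effects.

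The networks in (i) have $\delta$ close to $1/2$ when $\epsilon$ is small. For a fixed $\delta$ our two exponents need not coincide. When $\rho=1/2$ and $s=2$, for example, $\kappa(s)=0.5$ and the proof gives $\kappa'=0.503$ for every $\delta$.

Given $\bs D$, the Horvitz--Thompson, H\'ajek, Fisher and Lin estimators are linear in the outcomes. So are the network-dependent estimators of Lu et al. (2024). No choice of weights or auxiliary variables gives such an estimator a polynomial rate for $\tau$.

\begin{proposition}\label{p:lin}
On the sequences of Theorem~\ref{t:lower}, for every $\sigma>0$, every estimator that is affine in $\bs Y$ given $\bs D$ has worst-case root mean squared error at least a constant times $(\log n)^{-2}$. The same bound holds for all estimators if \eqref{eq:model} is replaced by the assumption that outcomes are bounded and interference vanishes beyond a sufficiently large fixed distance, a special case of ANI.
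\end{proposition}

\section{Conclusion}\label{sec:conc}

Under heterogeneous peer influence, the residual variance is paid once for each step of a path. It therefore determines how far influence can be traced, and hence the rate for the total effect.

Several questions remain. We have not treated simultaneous influence on general undirected networks, or direct responses to peers' treatments. Particular networks may allow faster rates than the worst case. We have also not optimized the logarithmic factors or derived a limiting distribution, which would be needed for Wald-type intervals.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30. arXiv:1806.03227.

Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{J. Econometrics} 150.

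Fan, X., Leng, C. and Wu, W. (2025). Causal inference under interference: regression adjustment and optimality. arXiv:2502.06008.

Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51.

Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kesten, H. and Stigum, B. (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37.

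Leung, M. (2022a). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90.

Leung, M. (2022b). Rate-optimal cluster-randomized designs for spatial interference. \emph{Ann. Statist.} 50.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Ann. Statist.} 50.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. \emph{Ann. Appl. Stat.} 7.

Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.

Manski, C. (1993). Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} 60.

Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Rev. Econ. Stud.} 85.

Menzel, K. (2025). Fixed-population causal inference for models of equilibrium. arXiv:2501.19394.

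Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Yu, C., Airoldi, E., Borgs, C. and Chayes, J. (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. \emph{PNAS} 119.

Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45.
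\par\endgroup

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\medskip

Section~\ref{sec:A} proves the results of Section~\ref{sec:path}, and Section~\ref{sec:B} those of Section~\ref{sec:lower}. Throughout, $n$ is large, $C$ is a constant, and $L$ is a fixed power of $\log n$. Both may change between occurrences. Since $d\ge n^{\delta_0}$, we have $(1+L/d)^L\le2$.

\section{Proofs of Proposition~\ref{p:norm}, Theorem~\ref{t:upper} and Corollary~\ref{c:fit}}\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{p:norm}]
Fix the treatments outside $S$. For $j\in S$, the outcome $Y_j$ is then a function of $D_j$ alone, with slope $b_j$. The residual $e_i$ has slope $\beta_ib_j/n_i$ in $D_j$. In the $r$th term, integrate $D_{j_r}$ first and then the other treatments. This gives $\beta_ib_{j_r}\prod_{t<r}(1-b_{j_t})$, and the sum over $r$ telescopes.
\end{proof}

\subsection{Monomials and a moment identity}

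Let $\bs\Gamma=\sum_{t\ge0}\rho^t\bs O^t$. Its row and column sums are at most $C$, and its off-diagonal entries are at most $C/d$. Outcomes and residuals are affine in $\bs D$, and we extend them to $[0,1]^n$. Then $|\partial_jY_h|\le\Gamma_{hj}$. In case (G), $(\bs O^t)_{hj}\le c/d^2$ for $t\ge2$, so
\begin{equation}\label{eq:far}
\Gamma_{hj}\le C/d^2\quad\text{unless }j\in\{h\}\cup\cP_h .
\end{equation}
In both cases,
\begin{equation}\label{eq:own}
\partial_jY_j=b_j+O(1/d),\qquad n_i\partial_jY_i=\beta_ib_j+O(1/d)\quad(j\in\cP_i).
\end{equation}

Fix $k\le K=O(\log n)$ and an admissible walk, and expand every $\Phi(S_l)$. For each $l<k$, a term selects a sequence of $r\le R$ distinct units of $S_l$, with coefficient $1/\{|S_l|\cdots(|S_l|-r+1)\}$. Call the last unit of this sequence the \emph{main unit} $j_l$, and the others \emph{calibration units}. The term is $c_XX$, where $c_X$ is the product of the coefficients and $X=\prod_an_aw_{j(a)}F_a$ is a \emph{monomial}. Its at most $L$ factors $a$ are of three kinds:
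\[
\begin{array}{lccccc}
&F_a&\text{site}&\text{instrument }j(a)&n_a&o_a\\\hline
\text{residual}&e_{i_l}&i_l&j_l&n_{i_l}&\rho b_{j_l}\\
\text{calibration}&D_j-Y_j&j&j&1&1-b_j\\
\text{terminal}&Y_{i_k}&i_k&i_k&1&b_{i_k}
\end{array}
\]
By \eqref{eq:own}, $n_a|\partial_{j(a)}F_a|\le o_a+C/d$. Within a monomial, all sites and main units are distinct. The sites of \emph{step} $l<k$ are $i_l$ and the calibration units drawn from $S_l$. The only site of step $k$ is $i_k$. Primes refer to a second monomial $X'$.

For a polynomial $F$ in $D_j$,
\[
\E(w_jF)=\int_0^1F'(z)\,dz,\qquad \E(w_j^2F)=\nu^{-1}\{(1-p)F(1)+pF(0)\}.
\]
Call an instrument \emph{shared} if it is an instrument of both $X$ and $X'$. Since each $F_a$ is affine, the product rule gives
\begin{equation}\label{eq:mom}
\E XX'=\nu^{-\#\text{shared}}\Big(\prod_an_a\Big)\sum_\varphi\prod_{j\text{ unshared}}\partial_jF_{\varphi(j)}\;\tilde\E\prod_{a\notin\operatorname{im}\varphi}F_a .
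\end{equation}
Here $\varphi$ ranges over injections from the unshared instruments to the factors of both monomials. Under $\tilde\E$ the coordinates remain independent, and only the instruments have a changed law on $[0,1]$. The same formula holds for $\E X$. With no shared instruments, every $\varphi$ is a bijection.

\subsection{Two lemmas}

Put $\bar r_i=(\E e_i^2)^{1/2}+1/\log n$. Given two walks, let $\Q$ draw the calibration sequences of all steps independently. At step $l$, a sequence $(h_1,\ldots,h_r)\in\cW_{i_l}^r$ with $0\le r<R$ has mass $\bar b_{i_l}\prod_t\{(1-b_{h_t})/m\}$. These masses sum to at most one. When walks are random, they move independently according to $\bs O$, and walks that stop early contribute zero.

Let $\mathcal H_l$ consist of the sites of $X'$ and, in case (L) only, the sites of $X$ from steps before $l$. For a sufficiently large $L$, define
\[
\Theta_l=\prod_{j\text{ calibration unit of step }l}\{1+L\bs 1(j\text{ is a site of }X')\},\qquad
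A_l=\frac Ld+L\sum_{h\in\mathcal H_l}\sum_{j\in V_l}\Gamma_{hj},
\]
\[
\Pi=\Big(\prod_{l<k}\Theta_l^2\Big)\sum_\pi\prod_{(l,l')\in\pi}\frac{\bar r_{i'_{l'}}^2\,|V_l\cap V'_{l'}|}{\phi^2b_0^2\nu}\prod_{l\text{ unmatched}}(\rho+A_l)^2 .
\]
The sum is over partial matchings $\pi$ between the steps $l<k$ of $X$ and the steps $l'<k$ of $X'$. Define $\Pi'$ by exchanging the two monomials.

\begin{lemma}\label{l:pair}
Fix two admissible walks, and let $\chi\ge0$ depend only on the sites. Then
\[
\sum_{X,X'}c_Xc_{X'}\,\chi\,|\E XX'|\le L\,\E_\Q\{\chi(\Pi+\Pi')\}.
\]
\end{lemma}

\begin{proof}
Set $\|F_a\|=\bar r_i$ for a residual factor at site $i$, and $\|F_a\|=3\log n$ for other factors. Write $e_i=\E(e_i\mid D_i)+\xi_i$. The coefficients of $\xi_i$ are $O(1/d)$, and their squares sum to $O(1/d)$. By Hoeffding's inequality, under $\tilde\E$ we have $|\xi_i|\le1/\log n$ at all sites, outside an event of probability $Le^{-d/L}$. That event is negligible, because $\prod_a|F_a|/\|F_a\|\le L^L$.

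Distinct sites have independent treatments, and a site occurs in at most two residual factors. Hence, for any collection of factors,
\[
\tilde\E\prod_a|F_a|\le2C^x\prod_a\|F_a\|,
\]
where $x$ counts the residual sites that are instruments of the other monomial. We charge each factor $C$ to that instrument.

Insert this in \eqref{eq:mom}, and write the product over $a\notin\operatorname{im}\varphi$ as $\prod_a\|F_a\|/\prod_j\|F_{\varphi(j)}\|$. Dropping injectivity gives $|\E XX'|\le2C^x\prod_a\Omega_a$, where
\[
\Omega_a=\begin{cases}n_a\nu^{-1/2}\|F_a\|,&j(a)\text{ shared},\\
n_a\sum_{a'}|\partial_{j(a)}F_{a'}|\,\|F_a\|/\|F_{a'}\|,&\text{otherwise}.\end{cases}
\]
All ratios of norms are at most $L$. We bound the factors of $X$, including the charges, as follows. Those of $X'$ are symmetric.

\emph{Terminal factor.} This contributes at most $L$.

\emph{Calibration factor at $j$.} This contributes at most $1-b_j+L/d$ if $j$ is neither a site nor a main unit of $X'$, and at most $L$ otherwise. If $j$ is a main unit of $X'$, transfer the factor $L$ to that main unit. Since $1-b_j\ge1/2$, what remains is at most
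\[
(1-b_j)(1+L/d)\{1+L\bs 1(j\text{ is a site of }X')\}.
\]

\emph{Residual factor of step $l$.} If $j_l$ is also a main unit of $X'$, this contributes at most $d\bar r_{i_l}/\sqrt\nu$. Otherwise it contributes at most
\[
\rho b_{j_l}+L/d+Ld\sum_{h\in\mathcal H_l}\Gamma_{hj_l}.
\]
Indeed, in case (L) the omitted sites of $X$ do not depend on $D_{j_l}$. In case (G) they contribute $L/d$, by \eqref{eq:far}, admissibility and the definition of the sets $S_l$. If $j_l$ is a site of $X'$, the term $\Gamma_{j_lj_l}\ge1$ covers sharing, charges and transfers.

Each selected unit contributes at most $(1+L/d)/m$ to $c_X$. Sum over the main units, letting $\pi$ record which of them coincide. An unmatched step gives at most $\bar b_{i_l}(\rho+A_l)$. A matched pair gives at most
\[
\bar b_{i_l}\bar b_{i'_{l'}}\,\bar r_{i_l}\bar r_{i'_{l'}}|V_l\cap V'_{l'}|/(\phi^2b_0^2\nu).
\]
The factors $\bar b$ and $(1-b_j)/m$ form the law $\Q$. For each $\pi$, the rest is at most $L$ times the geometric mean of the corresponding terms of $\Pi$ and $\Pi'$.
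\end{proof}

\begin{lemma}\label{l:tail}
Let $\Pi_{>l_0}$ be defined as $\Pi$, using only the steps $l>l_0$ of $X$, where $l_0\ge0$. In case \textnormal{(L)}, let the walks start in the same layer. Given the sites of $X'$ and the steps $l\le l_0$ of $X$, the expectation of $\Pi_{>l_0}$ is at most a function $\Psi$ of the second walk, and $\E(\Psi\mid i_0')\le L\Lambda^{2k}$.
\end{lemma}

\begin{proof}
Fix the sites of $X'$. Then
\[
\E(\Theta_l^2\mid i_l)\le\sum_{r<R}\bar b_{i_l}(1-\bar b_{i_l}+L/m)^r\le1+L/d .
\]
By Assumption~\ref{a:net}(iii), $\mathbb P(j\in V_l\mid i_{l-1})\le c/m$ for every $j$. Write $(\rho+A_l)^2=\rho^2+\tilde A_l$. Since $A_l\le L$, the expectation of $\tilde A_l$ given the earlier steps is at most $L/d$. Also,
\[
\E(|V_l\cap V'_{l'}|\mid i_{l-1})\le c,\qquad \E(|V_l\cap V'_{l'}|\mid i_{l-2})\le\omega c .
\]

Expand $\Pi_{>l_0}$ into words. Each step receives the letter $\mathsf U$ for $\rho^2$, the letter $\mathsf A$ for $\tilde A_l$, or the letter $\mathsf S$ together with a partner $l'$. Integrate from the last step backwards, treating each consecutive pair $\mathsf{US}$ as one block. The $\Theta_l$ contribute at most $2$ in total. Each $\mathsf U$ contributes $\rho^2$, and each $\mathsf A$ contributes $L/d$. Each $\mathsf S$ contributes $c\bar r^2_{i'_{l'}}/(\phi^2b_0^2\nu)$, with an extra $\omega$ if it follows $\mathsf U$.

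Next integrate over the second walk. The partners are distinct, and $\E(\bar r_{i'_{l'}}^2\mid i'_{l'-1})\le(\sigma+1/\log n)^2$ by Assumption~\ref{a:out}(iii). So each $\mathsf S$ contributes $\bar s^2$, where $\bar s=s+O(1/\log n)$. The partner $l'=0$ costs one additional factor $L$. It remains to count partners.

In case (L), the only possible partner of $l$ is $l$. The total is therefore at most $L(\bar s^2+\rho^2+L/d)^k$, which proves the lemma when $\omega>n^{-\delta_0}$.

In case (G), write $v_t=\cP_{i'_t}$. Let $P_{uv}$ be the fraction of members of group $u$ whose peer set is $v$. Two consecutive letters $\mathsf S$ with partners $l',l''$ give zero unless $P_{v_{l'}v_{l''}}>0$. We retain this indicator in $\Psi$. If $l''\ne l'+1$, call the pair a \emph{jump} at time $t=\max\{l',l''\}$. There are two possibilities.
\begin{itemize}
\item If $t=l''\ge l'+2$, at most $d$ values of $v_t$ are allowed. Given the walk up to time $t-2$, each has probability at most $\omega c/d$.
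\item If $t=l'$, positive entries of $P$ are at least $1/d$. Given the walk up to time $t-1$, the indicator has mean at most $d(P^2)_{v_{t-1}v_{l''}}\le\omega c$.
\end{itemize}
A time belongs to at most two jumps. Among $z$ jumps we can thus choose at least $z/4$ whose blocks $\{t-1,t\}$ are disjoint. Bound $\bar r^2$ by $L\sigma^2$ inside these blocks. The integration then gains a factor $(L\omega)^{z/4}$. A partner has at most $K$ choices at a jump or at the start of a run of $\mathsf S$, and is otherwise determined.

Now let $\omega\le n^{-\delta_0}$, in either case, and put $\varepsilon=n^{-\delta_0/5}$. Then $K\bar s^2(L\omega)^{1/4}\le\varepsilon$ and $K\bar s^2L/d\le\varepsilon^2$. Assign weight $\varepsilon$ to $\mathsf A$, and pass its remaining smallness to a following $\mathsf S$. Transitions between $\mathsf S$ and non-$\mathsf S$ letters are then bounded by
\[
\begin{pmatrix}\bar s^2+\varepsilon&\rho^2+\varepsilon\\ \varepsilon&\rho^2+\varepsilon\end{pmatrix},
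\]
with rows indexed by the previous letter, and the first letter costs at most $L$. Conjugation by $\operatorname{diag}(1,\log n)$ makes both off-diagonal entries $O(1/\log n)$. Since $k=O(\log n)$, the total is at most $L\max\{s,1\}^{2k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

We bound the bias of each $\hat\tau_k$ and show that
\begin{equation}\label{eq:var}
\Var(\hat\tau_k)\le L\Lambda^{2k}d^2/n .
\end{equation}

\emph{Case (L).} For a walk, let $H=\prod_{l<k}\{n_{i_l}e_{i_l}\Phi(S_l)\}\,w_{i_k}Y_{i_k}$. The factors after step $l$ do not depend on the treatments in $S_l$. Applying Proposition~\ref{p:norm} for $l=0,1,\ldots$ gives $\E H=b_{i_k}\prod_l\beta_{i_l}(1-\epsilon_l)$. Here $0\le\epsilon_l\le(1-b_0/2)^R$, because deleting at most $L$ units from $\cW_{i_l}$ leaves an average direct effect of at least $b_0/2$. Thus $|\E\hat\tau_k-\tau_k|\le1/n$.

The same mean results after conditioning on all layers below that of $i_k$. Walks whose starting layers differ by more than $k$ are therefore uncorrelated. At the cost of a factor $2k+1$, it suffices to consider walks that start in the same layer. For distinct units of one layer, $w_iY_i$ and $w_jY_j$ are uncorrelated. This settles $k=0$.

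For $k\ge1$, let $l_0$ be the first $l<k$ with $\cP_{i_l}\cap\cP_{i'_l}\ne\emptyset$. At every earlier step, Proposition~\ref{p:norm} applies to both walks separately and gives constants in $[-1,1]$. If there is no such $l_0$, then $i_k\ne i'_k$ and $\Cov(H,H')=0$. Otherwise
\[
|\Cov(H,H')|\le1+|\E H_{\ge l_0}H'_{\ge l_0}|,
\]
where $H_{\ge l_0}$ omits the earlier steps. Apply Lemmas~\ref{l:pair} and \ref{l:tail} to these shortened walks. Their first step contributes at most $L|\cP_{i_{l_0}}\cap\cP_{i'_{l_0}}|$, and the rest contributes $L\Lambda^{2k}$ on average. Finally, $\mathbb P(j\in\cP_{i_l}\mid i_0)\le d(\bs O^{l+1})_{i_0j}$, so
\[
\sum_{i_0,i_0'}\E\big(|\cP_{i_l}\cap\cP_{i'_l}|\,\big|\,i_0,i'_0\big)\le\sum_j\Big\{d\sum_{i_0}(\bs O^{l+1})_{i_0j}\Big\}^2\le nd^2/\phi^2 .
\]
Summing over $l_0$ and dividing by $n^2$ proves \eqref{eq:var}.

\emph{Case (G).} Start the walks uniformly at random. A walk is inadmissible with probability at most $c(k+1)^2/d$. Within a monomial, $n_a|\partial_{j(a)}F_{a'}|\le L/d$ for $a'\ne a$. For any one step, telescoping gives
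\begin{equation}\label{eq:step}
\sum\prod_ao_a\le1,\qquad \sum\prod_a(o_a+L/d)\le\sum\prod_ao_a+L/d,
\end{equation}
where the sums run over the sequences of that step, weighted by their coefficients. By \eqref{eq:own}, \eqref{eq:mom} and \eqref{eq:step}, $\E H$ differs by at most $L/d$ from the expression found in case (L). Hence $|\E\hat\tau_k-\tau_k|\le L/d$.

The \emph{groups of a site} are its own group and its peer set, if nonempty. A site of $X$ \emph{touches} $X'$ if it has a group in common with a site of $X'$. Column sums are at most one, so the unit in any specified position of $X$ equals a given unit with probability at most $C/n$. Given $X'$, a specified site therefore touches $X'$ with probability at most $Ld/n$.

If no site touches, there are no shared instruments. The bijections in \eqref{eq:mom} that preserve both monomials sum to $\E X\,\E X'$. Every other bijection sends an instrument of $X$ to a factor of $X'$. By \eqref{eq:far},
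\[
|\Cov(X,X')|\le Ld\sum_{a\text{ in }X}\ \sum_{h\text{ site of }X'}\Gamma_{hj(a)}\prod_{a'\ne a}(o_{a'}+L/d),
\]
where $a'$ ranges over both monomials. On the step containing $a$, bound the product by $2$. On all other steps use \eqref{eq:step}. As $\Gamma_{hj(a)}$ has mean at most $C/n$, these pairs contribute at most $Ld/n$ to the variance. The same reasoning bounds the contribution of $|\E X||\E X'|$ from touching pairs by $Ld/n$.

It remains to bound $|\E XX'|$ over touching pairs. Apply Lemma~\ref{l:pair} with $\chi$ the indicator of touching. By symmetry it suffices to treat $\Pi$. Let $l_0$ be the first step of $X$ that has a touching site. Earlier steps are unmatched and have $\Theta_l=1$ and $\rho+A_l\le1$.

Given $X'$, we have $\E\{\bs 1(l_0=l)\Theta_l^2\}\le Ld/n$, with $\Theta_k=1$. Indeed, $i_l$ touches with probability at most $Ld/n$, and $\E(\Theta_l^2\mid i_l)\le2$. If $i_l$ does not touch, then $\Theta_l=1$, and some calibration unit must touch, which also has probability at most $Ld/n$. The remaining factor of step $l_0$, summed over partners, is at most $Ld$. Lemma~\ref{l:tail} bounds the later steps, and \eqref{eq:var} follows.

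\emph{Summing over $k$.} Since $|\tau_k|\le\rho^k$, Minkowski's inequality bounds the root mean squared error by $C\rho^K+L\Lambda^Kd/\sqrt n$, plus $L/d$ in case (G). By the choice of $K$, both $\rho^K$ and $\Lambda^Kd/\sqrt n$ are at most $C(d/\sqrt n)^{\kappa(\lambda)}$.\qed

\begin{proof}[Proof of Corollary~\ref{c:fit}]
On the cube of half-width $1/\log n$ about $\bs\theta_n$, the bounds in Assumption~\ref{a:out} change by $O(1/\log n)$. The preceding proof therefore holds uniformly there. The error $\hat\tau-\tau$ is a polynomial in $\bs\theta$ of degree at most $K$. Expanding it in Legendre polynomials shows that its supremum over the cube is at most $(K+1)^Q$ times its root mean square over the cube. Square, take expectations, and note that $\hat{\bs\theta}$ lies in the cube with probability tending to one.

For least squares, changing one treatment changes the sample moments by at most $L/n$, because $\bs\Gamma$ has bounded column sums. By the Efron--Stein inequality their variances are at most $L/n$.
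\end{proof}

\section{Proofs of Theorem~\ref{t:lower} and Proposition~\ref{p:lin}}\label{sec:B}

We use Theorem 3.6 of Abbe and Boix-Adser\`a (2020, arXiv version). Put independent uniform signs $x_u$ on the vertices of a finite graph. On each edge $e=\{u,v\}$, observe $x_ux_v$ through an independent symmetric channel with output $Z_e$. Then $\E\{\E(x_{u'}x_{u''}\mid\bs Z)^2\}$ is at most the probability that $u'$ and $u''$ are connected when each edge is kept independently with probability $\E\{\E(x_ux_v\mid Z_e)^2\}$.

Let $Z_e=\mu_ex_ux_v+\xi_e$ with $\xi_e$ standard normal. The last probability is then
\[
e^{-\mu_e^2/2}\,\E\{\sinh(\mu_e\xi_e)\tanh(\mu_e\xi_e)\}\le e^{-\mu_e^2/2}\,\E\{\mu_e\xi_e\sinh(\mu_e\xi_e)\}=\mu_e^2 .
\]
We call $\mu_e^2$ the \emph{strength} of the edge. Parallel edges can be merged by adding strengths. A union bound therefore gives, also for multigraphs,
\begin{equation}\label{eq:perc}
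\E\{\E(x_{u'}x_{u''}\mid\bs Z)^2\}\le\sum_{\substack{\text{self-avoiding paths}\\ \text{from }u'\text{ to }u''}}\ \prod_{e\in\text{path}}\mu_e^2 .
\end{equation}

\subsection{The networks and the prior}

Fix an integer $\ell\ge2$ and $a>0$. Let $M\to\infty$ through powers of two, and let $M'$ be the least power of two with $M'\ge M^a$. There are $T=(\log_2M)^2$ layers. Each has $N=M^\ell M'$ groups of size $d=cMM'$.

A group is labeled by a word $\bs f\in[M]^\ell$ and an index in $[M']$. For each $(f',z')\in[M]\times[M']$, exactly $c$ of its members have as their peer set the group of the layer below with word $(f_2,\ldots,f_\ell,f')$ and index $z'$. Units in layer $0$ have no peers.

Each group is the peer set of at most $d$ units, and $\omega=1/M$. The sequence is thus regular, with
\[
d/\sqrt n=M^{-(\ell-1)/2+o(1)},\qquad d=n^{\delta+o(1)},\qquad\delta=\frac{1+a}{\ell+1+2a}.
\]
Every $\delta\in(0,1/2)$ arises from some $(\ell,a)$. Let $P$ be the group transition matrix from the proof of Lemma~\ref{l:tail}. For $k\ge1$, row $v$ of $P^k$ depends only on the layer and word of $v$. For $k\ge\ell$, that row is uniform on a layer or is zero.

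The prior has constants $\varrho>0$, $\iota\in\{0,1\}$, $\theta>0$ and a power of two $q\ge1$, which satisfy
\begin{equation}\label{eq:par}
(1+\iota)\varrho\le\rho,\qquad\theta<\varrho^2,\qquad\frac{\varrho^2}{s^2}\Big(\frac1\theta+\frac{3\theta}q\Big)<1 .
\end{equation}
Choose $\sigma_0<\sigma$ so that the last inequality still holds with $\gamma=\varrho^2b_0^2\nu/(c\sigma_0^2)$ in place of $\varrho^2/s^2$. In this section, $K$ is the least integer with $\theta^KM^{\ell-1}\le1/\log M$. Thus $K=O(\log M)$ and $K<T$.

We merge groups into \emph{vertices}. Layer $0$ is a single vertex $u_0$, and layer $K$ is a single vertex $u_K$. In layer $0<t<K$, the groups with a given word are split into vertices of $q_t$ groups each. We use two versions.
\begin{itemize}
\item[(A)] Take $\ell=2$ and $q_t=M^2q^t$, with $a$ so large that $q_K\le M'$.
\item[(B)] Take any $(\ell,a)$, with $\iota=0$ and $q=q_t=1$.
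\end{itemize}
Give the vertices independent uniform signs. Write $x_v$ for the sign of the vertex that contains group $v$, and put $\vartheta=x_{u_0}x_{u_K}$.

Set $b_i=b_0$ for all units. For a unit in layers $1,\ldots,K$ that lies in vertex $u$ and has peer group $v$, set
\[
\beta_i=\varrho(\iota+x_ux_v),\qquad \E Y_i=y_{uv}.
\]
For all other units set $\beta_i=0$ and $\E Y_i=0$. These expectations are over the design, and they determine the intercepts $\alpha_i$. In version (A), the $y_{uv}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, independent of the signs. In version (B), we add to each of them $\sum_{k=1}^\ell y^{(k)}_{u\bs f}$, where $\bs f$ is the word of $v$. The new variables are independent $\mathcal N(0,\sigma_1^2)$, with $\sigma_1>0$ and $\sigma_0^2+\ell\sigma_1^2<\sigma^2$.

Let $\zeta_v$ be the average of $D_j-p$ over group $v$. Write the average of $Y_j-\E Y_j$ over $v$ as $b_0\zeta_v+\eta_v$. The coefficients of $\eta_v$ in $\bs D$ are $O(d^{-2})$ and have bounded absolute sum, so $\E\eta_v^2\le C/d^2$. The data are equivalent to $\bs D$ together with the residuals
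\begin{equation}\label{eq:obs}
e_{uv}=y_{uv}+\varrho(\iota+x_ux_v)(b_0\zeta_v+\eta_v).
\end{equation}

Over the design, $\E e_{uv}^2=y_{uv}^2+O(1/d)$. The average of $y_{uv}^2$ over the members of a group is an average of $M$ independent subexponential variables with mean below $\sigma^2$. Bernstein's inequality, Gaussian tail bounds and a union bound show that Assumption~\ref{a:out} holds with prior probability $1-o(1)$.

\subsection{The total effect determines the hidden sign}

Expand the product of the $\beta_i$ along a walk, and average over the signs of the interior vertices. Only the term without signs survives, except for a walk from layer $K$ to layer $0$, which also gives $\varrho^K\vartheta$. A fraction $1/T$ of the units lie in layer $K$. Hence, for a nonrandom $\tau_*$,
\[
\E(\tau\mid x_{u_0},x_{u_K})=\tau_*+\vartheta\Delta,\qquad\Delta=b_0\varrho^K/T .
\]
Changing one $\beta_i$ changes $\tau$ by at most $C/n$. Flipping a sign in layer $t$ changes at most $2q_td$ coefficients. As $n=TNd$ and $q_t\le M'$, the Efron--Stein inequality gives
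\[
\Var(\tau\mid x_{u_0},x_{u_K})\le C\sum_{0<t<K}\frac N{q_t}\Big(\frac{q_t}{TN}\Big)^2\le\frac{CK}{T^2M^\ell}.
\]
This is $o(\Delta^2)$, because $\varrho^{2K}\ge\theta^K\ge\theta/(M^{\ell-1}\log M)$. Therefore
\begin{equation}\label{eq:sep}
\tau=\tau_*+\vartheta\Delta+o_{\mathbb P}(\Delta).
\end{equation}

\subsection{The data do not reveal the hidden sign}

We first reduce \eqref{eq:obs} to Gaussian observations of pairwise products.

In version (A), there are at most $KNM'/M$ pairs $(u,v)$. Deleting $\eta_v$ from \eqref{eq:obs} changes the joint law of signs and data by a Kullback--Leibler divergence of at most $CKNM'/(Md^2)\le CK/M\to0$. After subtracting a known term, the observations are
\begin{equation}\label{eq:edge}
\varrho b_0\zeta_v\,x_ux_v+\mathcal N(0,\sigma_0^2).
\end{equation}

In version (B), the intermediate signs cancel, and
\[
\varrho x_ux_v\eta_v=b_0\sum_{k\ge1}\varrho^{k+1}\sum_{v'}(P^k)_{vv'}\zeta_{v'}\,x_ux_{v'} .
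\]
This depends only on $u$ and the word $\bs f$ of $v$. We give the statistician the following pieces of \eqref{eq:obs} separately, which can only help.
\begin{itemize}
\item The observations \eqref{eq:edge}.
\item For $1\le k<\ell$, split $y^{(k)}_{u\bs f}$ into independent parts with variances $\sigma_1^2(P^k)_{vv'}$, and reveal each part plus the term indexed by $(k,v')$. We call these observations \emph{long edges}. Each has expected strength at most $C(P^k)_{vv'}/d$ and spans at most $\ell$ layers.
\item The sum of $y^{(\ell)}_{u\bs f}$ and all terms with $k\ge\ell$. These terms together have mean square at most $C/(Nd)$, and there are at most $KNM$ pairs $(u,\bs f)$. Deleting them costs a divergence of at most $CKM/d\to0$.
\end{itemize}

Now add up the expected strengths at a vertex. An edge \eqref{eq:edge} has expected strength $\gamma/(MM')$. At an interior vertex of layer $t$, the downward edges of this kind total $\gamma$. The upward edges to interior vertices number at most $q_tMM'/q_{t+1}$, and so total at most $\gamma/q$.

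Long edges at an interior vertex total at most $C/M'$ in each direction. Downward, this is because the vertex meets $M$ words. Upward, a column of $P^k$ summed over words is at most $1/M'$, and each word meets at most $MM'$ vertices. Finally, all edges at $u_K$ total at most $CM^{\ell-1}$.

Apply \eqref{eq:perc} given $\bs D$, and average over $\bs D$. The $\zeta_v$ are independent. A given $\zeta_v^2$ occurs in at most two edges of a self-avoiding path from $u_K$ to $u_0$. It occurs twice only when a downward edge is followed by an upward edge. Since $\E\zeta_v^4=\{3+o(1)\}(\E\zeta_v^2)^2$, we may use expected strengths if we multiply by $3+o(1)$ for each upward edge.

Also multiply the weight of an edge that descends $j$ layers by $\theta^{-j}$, with $j<0$ for upward edges. Along every path these multipliers have product $\theta^{-K}$. Hence
\[
\E\{\E(\vartheta\mid\text{data})^2\}\le C\theta^KM^{\ell-1}\sum_{r\ge0}\Big\{\frac\gamma\theta+\frac{3\gamma\theta}q+o(1)\Big\}^r\le\frac C{\log M}
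\]
in the reduced experiment. By Pinsker's inequality, no rule guesses $\vartheta$ from the original data with probability above $1/2+o(1)$.

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Apply the last statement to the sign of $\hat\tau-\tau_*$, for any estimator $\hat\tau$. By \eqref{eq:sep}, $|\hat\tau-\tau|\ge\Delta/2$ with probability at least $1/2-o(1)$. The prior satisfies Assumption~\ref{a:out} with probability $1-o(1)$, so
\begin{equation}\label{eq:low}
\mathcal R_n\ge\Delta/4=(d/\sqrt n)^{2\log\varrho/\log\theta+o(1)} .
\end{equation}

Suppose $s>1$. For (i), use version (A) with $\iota=0$ and $\varrho=\rho$. Take $\theta$ slightly above $\rho^2/s^2$, and then $q$ large enough for \eqref{eq:par}. As $\theta\downarrow\rho^2/s^2$, the exponent in \eqref{eq:low} tends to $\kappa(s)$. For (iii), argue in the same way with $\iota=1$ and $\varrho=\rho/2$, so that $\beta_i\in\{0,\rho\}$. For (ii), use version (B) with $\theta=\varrho^2/s$. Then \eqref{eq:par} holds for small $\varrho$, and the exponent is below one. The numerical example in Section~\ref{sec:lower} takes $\varrho=1/2$ and $\theta=0.0633$.

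Suppose $s\le1$. On any of the networks, take $K=1$, $\iota=1$, $\varrho=M^{-(\ell-1)/2}/\log M$, and independent $y_{uv}\sim\mathcal N(0,\sigma^2/4)$. Then $\eta_v=0$ in \eqref{eq:obs}, and \eqref{eq:sep} holds without a remainder. The total expected strength is at most $C\varrho^2M^{\ell-1}\to0$. Hence $\mathcal R_n\ge\Delta/4=(d/\sqrt n)^{1+o(1)}$. This gives the lower bounds in all three parts, and Theorem~\ref{t:upper} gives the upper bound in (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lin}]
Let $t=\ell+1$ and $b_i=b_0$. In each of the layers $1,\ldots,t$, give all units a common peer coefficient $\pm\rho$, and use zero elsewhere. Set $\E Y_i=y$ in layer $t$ and $\E Y_i=0$ elsewhere, with $|y|\le\sigma/2$. These populations satisfy Assumption~\ref{a:out}.

Average their potential outcomes over the sign patterns whose product is $\vartheta\in\{-1,1\}$. Products over nonempty proper subsets of the layers average to zero. With $\bar D_0$ the treated proportion of layer $0$, the averaged population is
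\[
Y_i=b_0(D_i-p)+\bs 1(i\text{ is in layer }t)\{y+\vartheta b_0\rho^t(\bar D_0-p)\}.
\]
Its total effect is $b_0+\vartheta b_0\rho^t/T$, and it has no interference beyond distance $t$.

Let $y$ be uniform on $[-\sigma/2,\sigma/2]$. The laws of the data under $\vartheta=\pm1$ are within total variation $C\E|\bar D_0-p|\to0$. Every estimator therefore has worst-case error at least a constant times $1/T$ over the averaged populations, and $T\asymp\log^2n$. This proves the second claim.

For an affine estimator, the error at an averaged population is the average of its errors at the original populations, for every $\bs D$. Jensen's inequality gives the first claim.
\end{proof}

\end{document}
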